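# Randomized Learning-Augmented Facility Location under $L_p$-Norm Social Costs: Beyond the Deterministic Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof (SP) mechanisms that place one facility on the line, given a prediction of the optimal location, under the $L_p$-norm social cost with $1<p<\infty$. Chan, Lin, and Wang found the optimal deterministic consistency–robustness curve $(A_p(t),B_p(t))$. They asked whether randomization changes its order as the consistency tends to one, that is, as $t\to1$.

We give a lottery over generalized medians that keeps the consistency $A_p(t)$ and has strictly smaller robustness, for every $p$ and every $t\in(0,1)$. As $t\to1$, its robustness is $(c_p+o(1))B_p(t)$, where
$$c_p=\frac1p\left(\frac{p(p-1)}{2p-1}\right)^{1-1/p}<1 .$$
No universally SP mechanism has a smaller constant. If $p\le2$ and lotteries are evaluated by the expected $p$-th power of the social cost, the same mechanism is exactly optimal among universally SP mechanisms at every $t$. Finally, every randomized SP mechanism with consistency $A_p(t)$ has robustness at least $B_p(t)/9$, and at least $(c_p/2-o(1))B_p(t)$. Randomization therefore improves the constant of the trade-off but not its order.

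## 1 Introduction

Facility location has been a central model of mechanism design without money since the work of Moulin [12] and of Procaccia and Tennenholtz [13]. It describes both the siting of a public service and the choice of a policy on a one-dimensional scale.

In its simplest form, $n$ agents report points on the line and a planner selects one point. Each agent pays her distance to that point and may lie to reduce it. The planner wants a small $L_p$-norm of these distances, and must use an SP mechanism, under which lying never helps. The median has approximation ratio $2^{1-1/p}$, the best among deterministic SP mechanisms [8].

**Learning-Augmented Facility Location.** Agrawal et al. [1] and Xu and Lu [14] gave the planner a prediction. The approximation ratio under a correct prediction is called *consistency*, and the ratio under an arbitrary prediction is called *robustness*. For $L_p$-norm costs, Chan, Lin, and Wang [6] analyzed the median of the reports and $tn$ copies of the predicted optimum. Its consistency and robustness are
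$$A_p(t)=\Big(1+\big(\tfrac{1-t}{1+t}\big)^{\frac1{p-1}}\Big)^{\frac{p-1}p},\qquad B_p(t)=\Big(1+\big(\tfrac{1+t}{1-t}\big)^{\frac1{p-1}}\Big)^{\frac{p-1}p},$$
and they proved that no deterministic SP mechanism does better.

Their randomized bounds are far apart. As the consistency tends to one, their upper bound is asymptotically no better than the deterministic curve, which diverges. Their lower bound never exceeds $2^{1-1/p}$. They left open whether randomization improves the order of the trade-off in this regime.

### 1.1 Our Contributions

**Universally SP Mechanisms: Tight Trade-offs.** A mechanism is universally SP if it is a lottery over deterministic SP mechanisms. We draw the number of copies of the prediction from an explicit distribution. This strictly improves the curve of [6] at every $t\in(0,1)$, for every $p$ (Theorem 1). The mechanism is optimal among universally SP mechanisms in two senses (Theorem 2).

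- Under the objective of [6], the expected $L_p$-norm, it attains the best possible asymptotic constant $c_p$ for every $p$.
- Under the stricter objective of the expected $p$-th power, it attains the entire optimal curve for every $p\le2$.

For $p=2$ and consistency $1<\alpha\le\sqrt{3/2}$, the robustness $\beta$ improves from
$$\beta^2=1+\frac1{\alpha^2-1}\qquad\text{to}\qquad \beta^2=\alpha^2+\frac1{4(\alpha^2-1)} .$$
This upper bound holds under both objectives.

| Consistency ($p=2$) | 1.01 | 1.05 | 1.10 | $\sqrt{3/2}$ |
|---|---|---|---|---|
| Optimal deterministic robustness [6] | 7.12 | 3.28 | 2.40 | $\sqrt3$ |
| Theorem 1 | 3.67 | 1.88 | 1.55 | $\sqrt2$ |

In the last column the robustness equals that of the median, so this much consistency comes at no cost.

The main difficulty is that a lottery has many possible outputs on one profile, whereas the reduction to two clusters in [6] works with a single output. Lemma 1 bounds the costs of all outputs on one side of the optimum together.

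**General Randomized SP Mechanisms: The Order of the Trade-off.** Every SP mechanism with consistency $A_p(t)$ has robustness at least $B_p(t)/9$ (Theorem 4). The best robustness at consistency $\alpha\to1$ is thus $\Theta((\alpha-1)^{-(1-1/p)})$, which answers the question of [6]. Asymptotically, our mechanism is within a factor 2 of every SP mechanism, for all $p$.

For $p=2$ we also show that universal strategyproofness is a real restriction. The best constant for general SP mechanisms lies between $0.25$ and $0.342$, while $c_2=1/\sqrt6\approx0.408$ (Theorems 3 and 4).

### 1.2 Additional Related Work

**$L_p$-Norm Social Costs.** Feldman and Wilf [9] studied the expected sum of squared distances, which is our stricter objective for $p=2$. Mechanism 2 belongs to their family of parameterized boomerang mechanisms. Higher-dimensional results without predictions appear in [7, 11]. Lotteries over order statistics were used for fairness in [2].

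**Randomization with Predictions.** Adding copies of the prediction to the profile is an idea of [1]. Balkanski et al. [3] determined the randomized trade-off on the line for the maximum cost. Barak [4] used random rotations to improve the deterministic trade-off for the total cost in the plane.

## 2 Preliminaries

Let $q=p-1$ and $p'=p/q$. For a profile $x_1\le\dots\le x_n$, put
$$\Phi(y)=\frac1n\sum_i|x_i-y|^p,\qquad F(y)=\Phi(y)^{1/p}.$$
The function $F$ is the normalized social cost. It is convex and 1-Lipschitz, with a unique minimizer $y^*$. Our mechanisms return the common location when all agents coincide. On every other profile we write $\rho(y)=F(y)/F(y^*)$. Let $G(z)$ be the fraction of agents at or to the left of $z$.

A mechanism maps a profile of any size and a prediction $\pi\in\mathbb R$ to a random point $Y$. It is *SP* if no agent $i$ can lower $\mathbb E|Y-x_i|$ by misreporting. It is *universally SP* if, for each $n$ and $\pi$, it is a distribution over deterministic SP rules.

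As in [6], a mechanism is *$\alpha$-consistent* if $\mathbb E\rho(Y)\le\alpha$ whenever $\pi=y^*$. It is *$\beta$-robust* if $\mathbb E\rho(Y)\le\beta$ for every $\pi$. Both bounds must hold for all $n$ and all profiles.

We say *moment $\alpha$-consistent* and *moment $\beta$-robust* when these bounds hold for $(\mathbb E\rho(Y)^p)^{1/p}$. By Jensen's inequality, moment guarantees imply the ordinary ones. The two notions agree for deterministic mechanisms.

Define
$$\psi(v)=(1+v^{1/q})^q-1,\qquad e(u)=\psi\Big(\frac{1-u}u\Big),\qquad C(u)=(1+e(u))^{1/p}.$$
The functions $e$ and $C$ are strictly decreasing on $(0,1)$. If the agents occupy two points, the point holding a fraction $u$ of them has ratio $C(u)$ [6, Lemma 3].

For $t\in[0,1)$, set $\delta_t=(1-t)/2$ and $\varepsilon=e(1-\delta_t)$. Then
$$A_p(t)=C(1-\delta_t)=(1+\varepsilon)^{1/p},\qquad B_p(t)=C(\delta_t).$$
As $\delta\to0$,
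$$e(1-\delta)\sim q\,\delta^{1/q},\qquad C(\delta)\sim\delta^{-1/p}. \tag{1}$$
All $o(1)$ terms refer to $t\to1$ with $p$ fixed, uniformly in $n$.

**Observation 1** (see [9, Lemma 13]). *Under an SP mechanism, agents with a common true location cannot lower their expected cost by misreporting together.*

This follows by changing their reports one at a time.

## 3 Universally Strategyproof Mechanisms

### 3.1 Upper Bound

A *rank lottery* draws $U\in[1/2,1)$ independently of the reports, sets $k=\lfloor nU\rfloor+1$, and returns
$$Y=\operatorname{med}(x_{n+1-k},\,\pi,\,x_k).$$
This is the median of the reports and $2k-n-1\ge0$ copies of $\pi$. Every realization is therefore group strategyproof [12].

**Mechanism 1.** *Given $t\in[0,1)$, run the rank lottery with $U\in[1/2,1-\delta_t]$ distributed according to $\Pr[U\le u]=\varepsilon/e(u)$.*

Up to rounding, this runs the mechanism of [6] with the random parameter $2U-1\in[0,t]$. Define
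$$R_p(t)^p=A_p(t)^p+\max_{0\le s\le t}\ \big(B_p(s)^p-1\big)\left(1-\frac{A_p(t)^p-1}{A_p(s)^p-1}\right).$$

**Theorem 1.** *For every $p\in(1,\infty)$ and $t\in[0,1)$, Mechanism 1 is universally SP and moment $A_p(t)$-consistent. Moreover:*

*(a) It is $\mathbb E[B_p(2U-1)]$-robust, and $\mathbb E[B_p(2U-1)]<B_p(t)$ if $t>0$.*

*(b) If $p\le2$, it is moment $R_p(t)$-robust.*

*(c) It is $(c_p+o(1))B_p(t)$-robust.*

For $p=2$ we have $R_2(t)^2=1+\varepsilon+\max_{\varepsilon\le r\le1}(1-\varepsilon/r)/r$. When $\varepsilon\le1/2$, the maximum is at $r=2\varepsilon$. This gives the formula in Section 1.1.

We prove the theorem through two propositions. The lemmas they use are proved in Appendix A. For any rank lottery, write $\ell(u)=\Pr[U<u]$. The definition of $k$ gives
$$\Pr[x_k\le z]=\ell(G(z)). \tag{2}$$
For Mechanism 1, $\ell(u)=0$ if $u\le1/2$, and $\ell(u)=\min\{1,\varepsilon/e(u)\}$ if $1/2<u<1$.

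**Observation 2.** *When bounding the robustness of a rank lottery, we may assume $\rho(Y)\le\rho(x_k)$ for every $U$. When bounding its consistency, we may assume $Y=\min\{x_k,y^*\}$ for every $U$.*

*Proof.* Rank lotteries commute with reflection. For robustness, reflect so that $\pi\ge y^*$. Then either $Y=x_k$ or $y^*\le\pi\le Y\le x_k$. For consistency, reflect so that at most half of the agents are strictly to the right of $y^*$. Since $k>n/2$, this gives $x_{n+1-k}\le y^*$. □

The following lemma is our main tool.

**Lemma 1.** *Let $Z$ be a random agent location and let $\lambda\ge0$. Suppose that $\Pr[Z\le z]\,e(G(z))\le\lambda$ for every agent location $z<y^*$. If $p>2$, suppose also that $\Pr[Z\le z]=0$ whenever $G(z)<1/2$. Then*
$$\mathbb E\big[(\rho(Z)^p-1)\,\mathbf 1\{Z<y^*\}\big]\le\lambda .$$

The hypothesis has one inequality for each location, and each is what a two-point profile would require. The lemma says that the losses at different locations do not accumulate.

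#### Robustness Analysis

The next lemma restates the deterministic bound of [6].

**Lemma 2.** *If $z<y^*$ is an agent location, then $\rho(z)\le C(G(z))$. The mirror statement holds for $z>y^*$.*

**Lemma 3.** *Let $h\in L^{p'}(0,\infty)$ be nonnegative. Suppose that for each $t$ a rank lottery satisfies*
$$\Pr[1-U\le\delta]\le\int_0^{(e(1-\delta)/\varepsilon)^q}h(s)\,ds\qquad(0<\delta<1/2).$$
*Then it is $(\|h\|_{p'}+o(1))B_p(t)$-robust.*

We will choose $h$ as the derivative of a least concave majorant, which is the classical level-function construction [10].

**Proposition 1.** *Mechanism 1 satisfies (a), (b), and (c).*

*Proof.* By Observation 2, it suffices to bound $\rho(x_k)$.

**(a)** At least a $1-U$ fraction of the agents lie weakly on each side of $x_k$. Lemma 2 gives $\rho(x_k)\le C(1-U)=B_p(2U-1)$. If $t>0$, then $2U-1<t$ almost surely, and $B_p$ is strictly increasing.

**(b)** Let
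$$b=\max_{\delta_t\le\delta\le1/2}e(\delta)\Big(1-\frac{\varepsilon}{e(1-\delta)}\Big),$$
so that $R_p(t)^p=1+\varepsilon+b$. Taking $\delta=1/2$ shows that $e(1/2)\le\varepsilon+b$.

For an agent location $z>y^*$, let $\delta(z)$ be the fraction of agents at or to the right of $z$. By (2), $\Pr[x_k\ge z]=1-\ell(1-\delta(z))$. Hence $\Pr[x_k\ge z]\,e(\delta(z))$ is at most $b$ if $\delta(z)<1/2$, and at most $e(1/2)$ otherwise.

*Case 1: $\delta(z)<1/2$ for all such $z$.* By the mirror image of Lemma 1, the outcomes $x_k>y^*$ contribute at most $b$ to $\mathbb E[\rho(x_k)^p-1]$. By Lemma 1 and (2), the outcomes $x_k<y^*$ contribute at most $\varepsilon$.

*Case 2: $\delta(z)\ge1/2$ for some such $z$.* Then $x_k>y^*$ always. The mirror image of Lemma 1 applies with $\lambda=\varepsilon+b$.

In both cases, $\mathbb E\rho(x_k)^p\le1+\varepsilon+b$.

**(c)** For $\delta<1/2$ we have $\Pr[1-U\le\delta]=H\big((e(1-\delta)/\varepsilon)^q\big)$, where $H(s)=(1-s^{-1/q})^+$. Put
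$$s_*=(p')^q,\qquad h(s)=\frac1{ps_*}\min\{1,(s_*/s)^{p'}\}. \tag{3}$$
We have $H(s_*)=1/p$, and $H'=h$ on $[s_*,\infty)$. So $\int_0^sh$ equals $H(s)$ for $s\ge s_*$. For $s\le s_*$ it is the tangent at $s_*$ to the concave function $1-s^{-1/q}$. Thus $H(s)\le\int_0^sh$ for all $s$. Finally,
$$\|h\|_{p'}^{p'}=(ps_*)^{-p'}s_*\,\frac{(p')^2}{(p')^2-1}=p^{-p'}\frac{pq}{2p-1}=c_p^{p'},$$
and Lemma 3 gives the claim. □

#### Consistency Analysis

**Proposition 2.** *Mechanism 1 is moment $A_p(t)$-consistent.*

*Proof.* By Observation 2, take $Y=\min\{x_k,y^*\}$. By (2), the variable $Z=x_k$ satisfies both hypotheses of Lemma 1 with $\lambda=\varepsilon$. Hence $\mathbb E\rho(Y)^p\le1+\varepsilon=A_p(t)^p$. □

### 3.2 Lower Bound

The lower bounds assume neither anonymity nor invariance under shifts or scalings.

**Theorem 2.** *Let $p\in(1,\infty)$, and let $M$ be universally SP.*

*(a) If $M$ is moment $A_p(t)$-consistent, its moment robustness is at least $R_p(t)$.*

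*(b) If $M$ is $A_p(t)$-consistent, its robustness is at least $(c_p-o(1))B_p(t)$, where the $o(1)$ term does not depend on $M$.*

Parts (b) and (c) of Theorem 1 are therefore tight. The proof looks at profiles very close to the prediction, where every universally SP mechanism selects a random order statistic.

**Lemma 4.** *Let $M$ be universally SP, $\alpha$-consistent, and $\beta$-robust, with $\beta<\infty$. For every $n$ there is a random index $K\in\{1,\dots,n\}$ such that*
$$\Pr[K\le j]\,\big(C(j/n)-1\big)\le\alpha-1\qquad(1\le j<n),$$
*and $\mathbb E\rho(x_K)\le\beta$ on every sorted profile. Under moment guarantees, the same holds with $C,\alpha,\rho,\beta$ replaced by their $p$-th powers.*

*Proof of Theorem 2.* We may assume that the robustness $\beta$ is finite.

**(a)** Take a rational $\delta\in(0,1/2]$ and an $n$ with $\delta n$ integral. Put $\delta n$ agents at 1 and the others at 0. By Lemma 4, $w=\Pr[x_K=0]$ is at most $\varepsilon/e(1-\delta)$. Since $e(1-\delta)\le e(\delta)$,
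$$\beta^p\ge1+w\,e(1-\delta)+(1-w)\,e(\delta)\ge1+\varepsilon+e(\delta)\Big(1-\frac\varepsilon{e(1-\delta)}\Big).$$
By continuity in $\delta$, we get $\beta\ge R_p(t)$.

**(b)** Here we need profiles with many clusters. Fix a finite sum $g=\sum_ia_i\mathbf 1_{(0,s_i]}$ with $a_i>0$. Let $\bar s=\max_i s_i$, and take $t$ with $\bar s\delta_t<1$. For $j=1,\dots,n$, put $x_{n+1-j}=g(j/(n\delta_t))$. At least a $1-\bar s\delta_t$ fraction of the agents are at 0, so
$$F(y)\ge(1-\bar s\delta_t)^{1/p}|y|,\qquad F(y^*)\le F(0)\le\delta_t^{1/p}\|g\|_p .$$
Also $\mathbb Ex_K=\sum_ia_i\Pr[K>n-\lfloor s_in\delta_t\rfloor]$. Apply Lemma 4 and let $n\to\infty$:
$$\beta\,\delta_t^{1/p}\ge\frac{(1-\bar s\delta_t)^{1/p}}{\|g\|_p}\sum_ia_i\left(1-\frac{C(1-\delta_t)-1}{C(1-s_i\delta_t)-1}\right)^+.$$
By (1), as $t\to1$ the right side tends to $\sum_ia_iH(s_i)/\|g\|_p=\int g\,dH/\|g\|_p$.

Now let $g$ increase to $h^{1/q}$, with $h$ as in (3). This function is constant on $(0,s_*]$, and $H(s)=\int_0^sh$ for $s\ge s_*$. Hence $\int h^{1/q}\,dH=\int h^{p'}$. Since $\|h^{1/q}\|_p=(\int h^{p'})^{1/p}$, the quotient tends to $\|h\|_{p'}=c_p$. The claim follows because $B_p(t)\sim\delta_t^{-1/p}$. □

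### 3.3 Intermediate Prediction Quality

The error-dependent guarantee of [6] carries over by the same argument. Each realization of $Y$ is 1-Lipschitz in $\pi$, and $F$ is 1-Lipschitz. So, in addition to its robustness bounds, Mechanism 1 satisfies
$$\mathbb E\rho(Y)\le A_p(t)+|\pi-y^*|/F(y^*).$$

## 4 General Randomized Mechanisms

We now require strategyproofness only in expectation.

### 4.1 Upper Bound

The randomized bound of [6, Theorem 3] mixes their deterministic mechanism with a prediction-free one. Substituting Mechanism 1 for the deterministic component keeps the consistency bound. It strictly lowers the robustness bound whenever that component has positive weight and $t>0$.

For $p=2$, the averaging idea of [9] goes beyond all universally SP mechanisms.

**Mechanism 2.** *Let $Z$ be the output of the rank lottery with $U\in[1/2,1-\delta_t]$ whose distribution function $l(u)$ solves $l+l^2=2\varepsilon/e(u)$. Return $Z$ or $\mathbb EZ$, each with probability $1/2$.*

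**Theorem 3.** *For $p=2$, Mechanism 2 is SP, moment $A_2(t)$-consistent, and $(0.342+o(1))B_2(t)$-robust.*

The proof is in Appendix B.

### 4.2 Lower Bound

**Theorem 4.** *For every $p\in(1,\infty)$ and $t\in[0,1)$, an $A_p(t)$-consistent SP mechanism has robustness*
$$\beta\ge B_p(t)/9\qquad\text{and}\qquad\beta\ge(c_p/2-o(1))B_p(t).$$
*For $p=2$, the constant $c_p/2$ can be replaced by $1/4$.*

*Proof sketch.* We use the two-profile argument of [6, Theorem 4], with two very unequal groups in place of two agents. Suppose a small group is located at the prediction. Robustness forces the output away from that group. By Observation 1, the output stays away from the prediction when the group moves outward to the point that makes the prediction correct. This costs consistency, and choosing the group size suitably gives the bounds. Appendix B has the details.

## 5 Conclusions

Randomizing the weight of the prediction strictly improves the optimal deterministic trade-off at every $t\in(0,1)$, for every $p$, while keeping each realization group strategyproof. For universally SP mechanisms we found the sharp asymptotic constant for all $p$, and the exact moment curve for $p\le2$. For general SP mechanisms we found the order of the trade-off.

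Three questions remain open. We do not know the exact moment curve for $p>2$. Under the expected-norm objective, our bounds for universally SP mechanisms are shown to match only asymptotically. For general SP mechanisms, the asymptotic constant is determined only within a factor 2.

## A Omitted Proofs for Section 3

### Proof of Lemma 1

Let $z_1<\dots<z_m$ be the distinct agent locations strictly to the left of $y^*$, and put $z_{m+1}=y^*$. For $j\le m$, let $u_j=G(z_j)\in(0,1)$. Set $w_j=1/e(u_j)$, except that $w_j=0$ when $p>2$ and $u_j<1/2$. With $u_0=w_0=0$, the increments $\Delta u_j=u_j-u_{j-1}$ and $\Delta w_j=w_j-w_{j-1}$ are nonnegative.

By hypothesis, $\Pr[Z\le z_j]\le\lambda w_j$. Since $\Phi$ decreases to the left of $y^*$,
$$\begin{aligned}\mathbb E\big[(\Phi(Z)-\Phi(y^*))\mathbf 1\{Z<y^*\}\big]&=\sum_{j\le m}\Pr[Z\le z_j]\big(\Phi(z_j)-\Phi(z_{j+1})\big)\\&\le\lambda\sum_{j\le m}\Delta w_j\big(\Phi(z_j)-\Phi(y^*)\big).\end{aligned}$$
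It therefore suffices to prove
$$(1+w_m)\Phi(y^*)-\sum_{j\le m}\Delta w_j\,\Phi(z_j)\ge0. \tag{4}$$

We sweep a point $y$ from $z_1$ to $y^*$. For $j\le m$ and $y\in[z_j,z_{j+1}]$, define
$$Q_{j,y}(x)=(1+w_j)|x-y|^p-\sum_{i\le j}\Delta w_i|x-z_i|^p .$$
The left side of (4) is the average of $Q_{m,y^*}$ over the agents. Define $S_j(y)\ge0$ by
$$(1-u_j)S_j(y)^q=\sum_{i\le j}\Delta u_i(y-z_i)^q. \tag{5}$$

**Step 1: $Q_{j,y}$ is nondecreasing on $[y+S_j(y),\infty)$.**

If $S_j(y)=0$, then $j=1$ and $y=z_1$, so $Q_{j,y}(x)=|x-y|^p$. Otherwise put $v_i=((y-z_i)/S_j(y))^q$. Then
$$v_1\ge\dots\ge v_j\ge0,\qquad\sum_{i\le j}\Delta u_i\,v_i=1-u_j. \tag{6}$$
For $x>y$,
$$Q_{j,y}'(x)=p(x-y)^q\Big[1-\sum_{i\le j}\Delta w_i\,\psi\Big(\big(\tfrac{y-z_i}{x-y}\big)^q\Big)\Big].$$
As $\psi$ is increasing, it is enough to show that $\sum_{i\le j}\Delta w_i\psi(v_i)\le1$. We have $\psi(0)=0$ and $\psi'(v)=(1+v^{-1/q})^{q-1}$. So $\psi$ is convex for $p\le2$ and concave for $p>2$.

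*Case 1: $p\le2$.* The constraints (6) define a simplex. Its $i$-th vertex has the first $i$ coordinates equal to $(1-u_j)/u_i$ and the rest equal to zero. A convex function is maximized at a vertex. At the $i$-th vertex, the sum equals
$$w_i\,\psi\Big(\frac{1-u_j}{u_i}\Big)\le w_i\,e(u_i)=1 .$$

*Case 2: $p>2$.* The function $u^{1/q}+(1-u)^{1/q}$ is concave and symmetric about $1/2$. Hence $u\,e(u)=(u^{1/q}+(1-u)^{1/q})^q-u$ decreases on $[1/2,1)$, and $w_i/u_i$ is nondecreasing in $i$. Put $v_{j+1}=0$. Summation by parts and Jensen's inequality give
$$\begin{aligned}\sum_{i\le j}\Delta w_i\psi(v_i)&=\sum_{i\le j}w_i\big(\psi(v_i)-\psi(v_{i+1})\big)\\&\le\frac{w_j}{u_j}\sum_{i\le j}\Delta u_i\psi(v_i)\le w_j\,\psi\Big(\frac{1-u_j}{u_j}\Big)\le1 .\end{aligned}$$

**Step 2: a monotone potential.**

Let $\mu_j(y)=\min_{x\ge y}Q_{j,y}(x)$. By Step 1, the minimum is attained in $[y,y+S_j(y)]$. Since $S_j$ is bounded, $\mu_j$ is continuous. Define
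$$\Omega_j(y)=\sum_{i\le j}\Delta u_i\,Q_{j,y}(z_i)+(1-u_j)\mu_j(y).$$

We claim that $\Omega_j$ is nondecreasing on $[z_j,z_{j+1}]$. Take $y<y'$ in this interval, and put $S=S_j(y')$. Let $x'\in[y',y'+S]$ attain $\mu_j(y')$. Since $x'\ge y$,
$$\mu_j(y')-\mu_j(y)\ge Q_{j,y'}(x')-Q_{j,y}(x')\ge-(1+w_j)\big((S+y'-y)^p-S^p\big).$$
Consequently,
$$\frac{\Omega_j(y')-\Omega_j(y)}{1+w_j}\ge\sum_{i\le j}\Delta u_i\big((y'-z_i)^p-(y-z_i)^p\big)-(1-u_j)\big((S+y'-y)^p-S^p\big).$$
Divide by $y'-y$ and let $y\uparrow y'$. By (5), the right side tends to zero. Thus the continuous function $\Omega_j$ has a nonnegative lower left Dini derivative throughout $(z_j,z_{j+1}]$, which proves the claim.

For $j<m$ and $y=z_{j+1}$, the functions $Q_{j,y}$ and $Q_{j+1,y}$ coincide. Hence
$$\Omega_{j+1}(y)-\Omega_j(y)=\Delta u_{j+1}\big(Q_{j,y}(y)-\mu_j(y)\big)\ge0 .$$
Since $\Omega_1(z_1)=0$, we obtain $\Omega_m(y^*)\ge0$. Every agent not located at $z_1,\dots,z_m$ lies in $[y^*,\infty)$. So the average of $Q_{m,y^*}$ over the agents is at least $\Omega_m(y^*)$. This proves (4). □

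### Proof of Lemma 2

Put $u=G(z)$ and $d=y^*-z$. Let
$$a=\frac1n\sum_{x_i\le z}(z-x_i)^p,\qquad b^p=\frac1n\sum_{x_i>z}|x_i-y^*|^p .$$
Superadditivity of the $p$-th power gives $\Phi(y^*)\ge a+ud^p+b^p$. By the inequalities of Minkowski and Hölder,
$$\Phi(z)\le a+\big(b+(1-u)^{1/p}d\big)^p\le a+C(u)^p(b^p+ud^p)\le C(u)^p\,\Phi(y^*).\qquad\square$$

### Proof of Lemma 3

For $0<\delta<1$, put $\xi(\delta)=(x_{\lfloor n(1-\delta)\rfloor+1}-y^*)^+/F(y^*)$. This function is nonincreasing and $\int_0^1\xi^p\le1$. In particular, $\xi(\delta)\le\delta^{-1/p}$.

If $x_k<y^*$, Lemma 2 gives $\rho(x_k)\le C(1/2)<2$. Otherwise $\rho(x_k)\le1+\xi(1-U)$, because $F$ is 1-Lipschitz. By Observation 2, the expected ratio is at most $2+\mathbb E\,\xi(1-U)$.

Fix $\eta>0$ and put $a=\delta_t/(1+\eta)$. By (1), there is $d\in(0,1/2)$, depending only on $p$ and $\eta$, such that $(e(1-\delta)/\varepsilon)^q\le\delta/a$ whenever $\delta,\delta_t\le d$. For such $\delta$ and $t$,
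$$\Pr[1-U\le\delta]\le\int_0^\delta\frac{h(s/a)}a\,ds .$$
The superlevel sets of $\xi\mathbf 1_{(0,d]}$ are initial intervals. Integrating the last bound over them and applying Hölder's inequality gives
$$\mathbb E\,\xi(1-U)\le d^{-1/p}+\int_0^d\xi(s)\frac{h(s/a)}a\,ds\le d^{-1/p}+a^{-1/p}\|h\|_{p'} .$$
Divide by $B_p(t)\sim\delta_t^{-1/p}$, let $t\to1$, and then let $\eta\to0$. □

### Proof of Lemma 4

We use the characterization of Moulin [12], in the version for distance preferences due to Border and Jordan [5]. If $f:\mathbb R^n\to\mathbb R$ is SP and unanimous, meaning $f(a,\dots,a)=a$ for all $a$, then there are constants $a_S\in[-\infty,\infty]$, with $a_{\{1,\dots,n\}}=\infty$, such that
$$f(\mathbf x)=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\ \min\Big\{a_S,\ \min_{i\in S}x_i\Big\}. \tag{7}$$

Fix $n$ and $\pi=0$, and let $f$ be the random deterministic rule used by $M$. Finite robustness implies that, almost surely, $f(a',\dots,a')=a'$ for every rational $a'$. For real $a$, Observation 1 then gives $|f(a,\dots,a)-a|\le|a'-a|$ for every rational $a'$. So $f$ is almost surely unanimous and has the form (7). Define
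$$K=\max_{S:\,a_S\ge0}\ \min S .$$

Take a sorted profile $\mathbf x$ and translate it into $(-\infty,0)$. This does not change $\rho(x_K)$. For each realization of $f$ and all sufficiently small $\theta>0$, every negative $a_S$ is below $\theta x_1$. Then (7) gives $f(\theta\mathbf x)=\theta x_K$. Ratios are unchanged by scaling, so Fatou's lemma as $\theta\to0$ gives $\mathbb E\rho(x_K)\le\beta$.

Next put agents $1,\dots,j$ at $-\theta$ and the others at $\theta b$, where $b>0$ is chosen so that $y^*=0$. The prediction is now correct. If $K\le j$, every $S$ with $a_S\ge0$ contains an agent at $-\theta$. So for all sufficiently small $\theta$, the rule $f$ returns $-\theta$, whose ratio is $C(j/n)$. Fatou's lemma, applied to $\rho-1\ge0$, gives $\Pr[K\le j](C(j/n)-1)\le\alpha-1$.

Both arguments apply unchanged to $p$-th powers. □

## B Omitted Proofs for Section 4

### Proof of Theorem 3

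**Strategyproofness.** This is an instance of [9, Theorem 9], and we include a short proof. An agent at $x$ pays
$$\tfrac12\mathbb E|Z-x|+\tfrac12|\mathbb EZ-x|=\max\{\mathbb E(Z-x)^+,\ \mathbb E(x-Z)^+\}.$$
For each fixed generalized median, her misreport can lower neither $(Z-x)^+$ nor $(x-Z)^+$.

**Consistency.** Normalize the profile to have mean 0 and variance 1. Then $y^*=0$, $\rho(y)^2=1+y^2$, and $e(u)=(1-u)/u$. Use $z_j$, $u_j$, and $m$ from the proof of Lemma 1, and put $d_j=z_{j+1}-z_j$. By Observation 2 we may take
$$Z=-\sum_{j:\,u_j>1/2}d_j\,\mathbf 1\{U<u_j\}.$$

The number $W=\sum_{j\le m}u_jd_j>0$ is the average of $(-x_i)^+$, and hence also of $x_i^+$. Cauchy–Schwarz gives $W^2/u_m+W^2/(1-u_m)\le1$. So $W^2\le u_m(1-u_m)\le u_j(1-u_j)$ whenever $u_j>1/2$. Therefore
$$\sum_{j:\,u_j>1/2}\frac{d_j}{\sqrt{e(u_j)}}=\sum_{j:\,u_j>1/2}\frac{u_jd_j}{\sqrt{u_j(1-u_j)}}\le1 .$$
Together with $d_j\ge0$, this inequality defines a simplex. The quantity $\mathbb EY^2=\frac12\big(\mathbb EZ^2+(\mathbb EZ)^2\big)$ is convex in $(d_j)$. It vanishes at the origin, and at the $j$-th other vertex it equals $e(u_j)\big(\ell(u_j)+\ell(u_j)^2\big)/2\le\varepsilon$. Thus $\mathbb E\rho(Y)^2\le1+\varepsilon$.

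**Robustness.** By convexity, $\mathbb E\rho(Y)\le\mathbb E\rho(Z)$, so we may apply Lemma 3 to $Z$. For $\delta<1/2$ we have $\Pr[1-U\le\delta]=\tilde H(e(1-\delta)/\varepsilon)$. Here $\tilde H=0$ on $(0,1]$, and $\tilde H(s)=1-l$ at $s=2/(l+l^2)$ for $0<l\le1$.

On $[1,\infty)$ the function $\tilde H$ is concave, with derivative $(l+l^2)^2/(2+4l)$. Its tangent at $l_*=1/\sqrt3$ passes through the origin. Let $h$ be the derivative of the least concave majorant of $\tilde H$. Then
$$\|h\|_2^2=\frac{(1-l_*)^2(l_*+l_*^2)}2+\int_0^{l_*}\frac{(l+l^2)^2}{2+4l}\,dl .$$
The first term is less than $0.0814$. The integral equals $\frac1{64}\big[v^4/4-v^2+\ln v\big]_1^{1+2l_*}$, which is less than $0.0354$. Hence $\|h\|_2^2<0.1168<0.342^2$. □

### Proof of Theorem 4

Put $\sigma=1$ if $p\le2$, and $\sigma=-1$ otherwise.

**Lemma 5.** *Let an SP mechanism be $\alpha$-consistent and $\beta$-robust. If $0<r\le1$ and $\beta\le\frac12(1+1/r)^{1/p'}$, then*
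$$\alpha^p\ge\frac{r(1+\sigma/2)^p+(1-\sigma r/2)^p}{1+r}. \tag{8}$$

*Proof.* Write $r=(\delta/(1-\delta))^{1/q}$, so that $C(\delta)=(1+1/r)^{1/p'}$. Decreasing $r$ preserves the hypothesis, so by continuity we may assume that $\delta$ is rational. Fix $\pi=1$.

Put a fraction $\delta$ of the agents at 1 and the rest at 0, and let $Y'$ be the output. On this profile $F(y)\ge|y|F(1)$, so $\rho(y)\ge C(\delta)|y|$. Robustness gives $\mathbb E|Y'|\le1/2$, and hence $\mathbb E|Y'-1|\ge1/2$.

Now move the agents at 1 to $1+1/r$, and let $Y$ be the output. By Observation 1, $\mathbb E|Y-1|\ge1/2$. On the new profile $y^*=1=\pi$, and
$$\rho(1+z)^p=\frac{r|1+z|^p+|1-rz|^p}{1+r}.$$

The function $D(z)=|1+z|^p-|1-z|^p$ is continuously differentiable and vanishes at 0. Its second derivative is $pq(|1+z|^{p-2}-|1-z|^{p-2})$. So on $[0,\infty)$ it is concave if $p\le2$ and convex if $p>2$. For $z\ge0$,
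$$\rho(1+z)^p-\rho(1-z)^p=\frac{rD(z)-D(rz)}{1+r},$$
and it follows that $\rho(1+\sigma z)\le\rho(1-\sigma z)$.

Thus $\rho(Y)\ge\rho(1+\sigma|Y-1|)$. The right side is convex and nondecreasing in $|Y-1|$. Jensen's inequality gives $\alpha\ge\rho(1+\sigma/2)$, which is (8). □

Let $V=\big((1+\sigma/2)^p-1-\sigma p/2\big)/q$. By Bernoulli's inequality, (8) implies
$$\alpha^p\ge1+\frac{qVr}{1+r}. \tag{9}$$

**Lemma 6.** *We have $V\ge c_p^{p'}=p^{-1/q}\,q/(2q+1)$. If $p\le2$, then also $V>1/10$.*

*Proof.* For $p\le2$, Taylor's formula gives
$$V=p\int_0^{1/2}\big(\tfrac12-z\big)(1+z)^{q-1}dz\ge p\big(\tfrac32\ln\tfrac32-\tfrac12\big)>\frac p{10}.$$
Here $p^{-1/q}\le1/2$, because $2^q\le1+q$. The first claim then follows from $(1+q)(2q+1)\ge5q$.

For $p>2$ we have $V=(q-1+2^{-q})/(2q)$. The bound $(q-1)\ln(1+1/q)\le1-1/q\le\ln q$ gives $p^{1/q}\ge1+1/q$. So it suffices to show that $(q-1+2^{-q})(2q+1)(q+1)\ge2q^3$, or equivalently
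$$(q-1)^2+2^{-q}(2q+1)(q+1)\ge2 .$$
For $q\ge3$ the first term suffices. On $[1,3]$ the second term is log-concave with endpoint values $3$ and $7/2$, so it is at least 3. □

*Proof of Theorem 4.* Let $r_t=((1-t)/(1+t))^{1/q}$. Then $\alpha^p=A_p(t)^p=(1+r_t)^q$ and $B_p(t)=(1+1/r_t)^{1/p'}$. If (8) fails at $r=\kappa r_t\le1$ for some $\kappa\ge1$, Lemma 5 gives
$$\beta>\tfrac12\big(1+1/(\kappa r_t)\big)^{1/p'}\ge\frac{B_p(t)}{2\kappa^{1/p'}}. \tag{10}$$

**Uniform bound for $p\le2$.** If $20r_t>1$, then $B_p(t)<\sqrt{21}<9$ and there is nothing to prove. Otherwise take $\kappa=20$. By Lemma 6, the right side of (9) exceeds $1+qr_t\ge(1+r_t)^q$. So (8) fails, and (10) gives $\beta\ge B_p(t)/(2\sqrt{20})>B_p(t)/9$.

**Uniform bound for $p>2$.** The right side of (8) equals $\mathbb E\zeta^p$, where $\zeta$ is $1/2$ with probability $r/(1+r)$ and $1+r/2$ otherwise. We have $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=1+r/4$. Jensen's inequality under the measure weighted by $\zeta$ gives $\mathbb E\zeta^p\ge(1+r/4)^q$.

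If $\frac92r_t\le1$, then (8) fails with $\kappa=9/2$, and (10) gives $\beta\ge B_p(t)/9$. Otherwise $B_p(t)<11/2$ and the bound is trivial.

**Asymptotic bound.** Fix $\eta>0$ and take $r=(1+\eta)r_t/V$. Since $\alpha^p-1\sim qr_t$, inequality (9) fails for $t$ close to 1. Lemma 5 then gives
$$\beta>\tfrac12(1+1/r)^{1/p'}\sim\tfrac12\Big(\frac V{1+\eta}\Big)^{1/p'}B_p(t).$$
Letting $\eta\to0$ yields the constant $V^{1/p'}/2$, which is at least $c_p/2$ by Lemma 6. For $p=2$ we have $V=1/4$, and the constant is $1/4$. □
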